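\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cvx}{d_{\mathrm{cvx}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\title{Sharp Expansions for SGD\\without Stationary Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

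\begin{document}
\maketitle

\begin{abstract}
On a dependent data stream, the stationary error of least-squares SGD can lack every positive moment. Li and Wu recently obtained a first-order total-variation expansion of its law for independent Gaussian regression errors, and left general dependent scores open. We expand the law to arbitrary order for dependent, non-Gaussian scores. If the design and score have $q$ moments and rapidly decaying functional dependence, the error at step $a$ is $o(a^{s/2})$ for every $s<q-2$, uniformly over convex sets. The threshold $q-2$ is optimal, and no density or Cram\'er condition is needed. A mild shift regularity of the errors gives the same accuracy in total variation. For Gaussian errors we also find sharp hypotheses for the first-order theorem. If the Gram matrix of $n$ observations is well conditioned with probability $1-O(1/n)$, the theorem holds exactly when the design has a fourth moment. No slower rate can replace $O(1/n)$.
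\end{abstract}

\section{Introduction}
With a constant step, stochastic gradient descent (SGD) settles into a stationary regime, and confidence statements about its last iterate are statements about the stationary law. Quantitative approximations of that law usually begin with a moment bound for the iterate. Li and Wu \cite{LW} showed that no such bound need exist, even when the design has Gaussian marginals. We ask how accurately the law can still be described, and which features of the data limit that accuracy.

The model and the algorithm are
\begin{equation}\label{eq:model}
Y_i=X_i\trans\beta^*+Z_i,\qquad
\beta_i=\beta_{i-1}+aX_i(Y_i-X_i\trans\beta_{i-1}).
\end{equation}
Let $\mu_a$ be the stationary law of $(\beta_i-\beta^*)/\sqrt a$. Theorem~5.2 of \cite{LW} approximates $\mu_a$ by a corrected Gaussian law with total-variation (TV) error $o(a)$. It requires iid Gaussian errors independent of the design, more than four design moments, and summable functional dependence of $X_iX_i\trans$. For all other errors, \cite{LW} proves a Gaussian limit without a rate.

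We strengthen that theorem in two ways. First, we treat general dependent scores $X_iZ_i$ and carry the expansion as far as the moments of the \emph{observations} allow. Second, within the Gaussian-error model, we replace its moment and dependence hypotheses by weaker ones and show that neither can be relaxed further.

The Gaussian-refresh design of \cite{LW} shows what the added accuracy reveals. It keeps its current $N(0,1)$ value with probability $\rho$ at each step. With $N(0,\sigma^2)$ errors, we obtain
\[
\TV\Bigl(\mu_a,\;N\Bigl(0,\frac{\sigma^2}2\Bigl[1+\frac32a+\Bigl(\frac94-\frac{6\rho}{1-\rho}\Bigr)a^2\Bigr]\Bigr)\Bigr)=O(a^3).
\]
Any $\rho>0$ makes all stationary moments infinite, yet it changes event probabilities only at order $a^2$.

\paragraph{Quantitative Gaussian approximation.}
For Markovian noise, the stationary Wasserstein rate $\sqrt a\log(1/a)$ of \cite{Wang} was improved to $\sqrt a$ by Seo \cite{Seo}, for bounded additive noise, and by Zhang and Xie \cite{ZX}, who allow multiplicative noise. These Wasserstein distances are infinite in the example above. Convex-set Gaussian bounds for least-squares SGD are available for iid bounded designs \cite{KSDS}. Our result permits unbounded, non-Markov designs and continues past the Gaussian term. To our knowledge, \cite{LW} contains the only earlier expansion for stationary SGD laws without moments.

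\paragraph{Expansions under temporal dependence.}
Small-step expansions of invariant laws occur formally in online learning \cite{Heskes} and, for smooth tests, in the analysis of Euler schemes \cite{TT}. We compute the coefficients by the perturbed test function method \cite{Kushner}, with correctors from Gordin's decomposition \cite{Gordin}. Edgeworth expansions of ordinary dependent sums need some exclusion of lattice behavior \cite{GH,JWZ}. Here the contraction of the algorithm replaces that hypothesis. Our Fourier estimate combines three known devices: stopping a contracting frequency, as for self-similar measures \cite{LS}; conditioning on all but a few separated innovations \cite{GH,Jirak}; and expanding a nonlinear remainder so that each term leaves most variables untouched \cite{BGZ}.

\paragraph{Product stability and rare environments.}
Li and Wu control rare design paths through an integrable overshoot of the logarithmic update products. That step is the source of their extra moment and dependence conditions. We instead apply stationarity to a logarithm of the state, together with the classical persistent-excitation inequality \cite{AJ}.

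\paragraph{Route through the results.}
Theorem~\ref{thm:refresh} treats the refresh design. Theorem~\ref{thm:main} is the general expansion, Proposition~\ref{prop:pareto} shows that its exponent is optimal, and Corollaries~\ref{cor:rates} and~\ref{cor:start} give rates, coverage and initialized runs. Theorem~\ref{thm:iff} and Proposition~\ref{prop:silent} give the sharp conditions for Gaussian errors. Section~\ref{sec:mechanism} outlines the arguments, and the appendices contain the proofs.

\section{Model and assumptions}
We use the causal framework of \cite{LW,Wu}. The pair $(X_i,Z_i)\in\mathbb R^p\times\mathbb R$ is a fixed measurable function of $(\ldots,\varepsilon_{i-1},\varepsilon_i)$, where the $\varepsilon_i$ are iid and $p$ is fixed. Put $\F_i=\sigma(\varepsilon_j:j\le i)$ and $\mathcal G_X=\sigma(X_i:i\in\Z)$. For a causal process $W_k$, let $W_k^{\{0\}}$ be its value after $\varepsilon_0$ is resampled, and set $\delta_{W,r}(k)=\norm{W_k-W_k^{\{0\}}}_r$. We write $|\cdot|$, $\norm\cdot$ and $\norm\cdot_r$ for the Euclidean, operator and $L^r$ norms. The symbols $O(a^\infty)$ and $O(k^{-\infty})$ denote decay faster than every power.

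For signed measures, $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ over Borel sets, and $\cvx$ is the same supremum over convex Borel sets. Write
\[
H_i=X_iX_i\trans,\quad h_i=|X_i|^2,\quad H=\E H_0,\quad \xi_i=X_iZ_i,\quad
P_j=(I-aH_0)\cdots(I-aH_{-j+1}),
\]
with $P_0=I$. The normalized error $U_i=(\beta_i-\beta^*)/\sqrt a$ obeys
\begin{equation}\label{eq:rec}
U_i=(I-aH_i)U_{i-1}+\sqrt a\,\xi_i.
\end{equation}

\begin{assumption}[Design]\label{ass:D}
$\E h_0<\infty$ and $H\succ0$.
\end{assumption}

\begin{assumption}[Moments and dependence]\label{ass:Q}
For some $q>2$, $X_0,\xi_0\in L^q$. Moreover $\E\xi_0=0$,
$\delta_{X,1}(k)+\delta_{\xi,1}(k)=O(k^{-\infty})$, and $\Omega=\sum_{k\in\Z}\E\xi_0\xi_k\trans\succ0$.
\end{assumption}

The errors may be discrete, skewed, heteroskedastic or serially dependent, and the design may depend on past errors. Let $V\succ0$ solve $HV+VH=\Omega$, and put $\gamma=N_p(0,V)$. The next condition is used only to pass from convex sets to all Borel sets.

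\begin{assumption}[Shift regularity]\label{ass:R}
There are $C,\alpha>0$ with the following property. For every $\epsilon>0$ and every $\mathcal G_X$-measurable $u$ with $|u|\le\epsilon$, replacing $Z_0$ by $Z_0+u$ changes the law of $(X_i,Z_i)_{i\in\Z}$ by at most $C\epsilon^\alpha$ in TV.
\end{assumption}

For example, let $Z_i=\sigma_i\zeta_i$, where $\sigma_i\ge c>0$ is a function of the design and $\zeta$ is an independent causal autoregression of finite order, possibly iid. Shifting $\zeta_0$ by $v$ shifts finitely many innovations by multiples of $v$. So Assumption~\ref{ass:R} holds with $\alpha=1$ when the innovation density has bounded variation.

We say that the errors are \emph{Gaussian} if they are iid $N(0,\sigma^2)$, $\sigma>0$, and independent of $\mathcal G_X$. In that case write $\gamma[R]=N_p(0,\sigma^2(I+R)/2)$, so that $\gamma=\gamma[0]$. We take three facts from \cite[Theorems 4.1, 4.3 and 5.1]{LW}. They hold under Assumption~\ref{ass:D} for all sufficiently small $a$.
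\begin{itemize}
\item[(F1)] If $\E\log(1+|\xi_0|)<\infty$, then \eqref{eq:rec} has a unique solution that is jointly stationary with the data. It is the almost surely absolutely convergent series $U_0=\sqrt a\sum_{j\ge0}P_j\xi_{-j}$, and $P_j\to0$ almost surely.
\item[(F2)] The matrix $\cR_a=a^2\sum_{j\ge0}P_jH_{-j}^2P_j\trans$ is almost surely finite. For Gaussian errors, $\Law(U_0\mid\mathcal G_X)=\gamma[\cR_a]$.
\item[(F3)] If $\E|X_0|^4<\infty$, then $\cR_a/a\to J$ almost surely, where $HJ+JH=\E H_0^2$.
\end{itemize}
From now on $U_i$ is the stationary solution and $\mu_a=\Law(U_0)$. We also use their telescoping identity
\begin{equation}\label{eq:tele}
I-P_nP_n\trans=2a\sum_{j<n}P_jH_{-j}P_j\trans-a^2\sum_{j<n}P_jH_{-j}^2P_j\trans.
\end{equation}

\section{Gaussian marginals with different second-order laws}
The refresh design is $X_i=B_iX_{i-1}+(1-B_i)G_i$, with independent iid sequences $B_i\sim\mathrm{Bernoulli}(\rho)$ and $G_i\sim N(0,1)$. For $0<\rho<1$, every positive moment of $\mu_a$ is infinite, while the first-order correction does not depend on $\rho$ \cite[Corollary 5.3]{LW}. The next term does.

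\begin{theorem}[Persistence enters at second order]\label{thm:refresh}
For the refresh design with $0\le\rho<1$ and Gaussian errors, put $J_2=\frac94-\frac{6\rho}{1-\rho}$. Then
\[
\TV\bigl(\mu_a,\gamma[\tfrac32a+J_2a^2]\bigr)=O(a^3),\qquad
\TV\bigl(\mu_a,\gamma[\tfrac32a]\bigr)=\phi(1)|J_2|a^2+O(a^3),
\]
where $\phi$ is the standard normal density.
\end{theorem}

At $\rho=.7$ and $a=.0025$, the leading term of the second formula is $1.78\times10^{-5}$. The simulation in \cite{LW} reports $1.85\times10^{-5}$, with Monte Carlo standard error $0.13\times10^{-5}$.

\section{Stationary expansions without iterate moments}
For general scores there is no conditional Gaussian law. An expansion exists nevertheless, and its length is set by the moments of the observations.

\begin{theorem}[Expansion for dependent scores]\label{thm:main}
Under Assumptions~\ref{ass:D} and~\ref{ass:Q}, there are polynomials $Q_k$, $1\le k<q-2$, not depending on $a$, with $\deg Q_k\le3k$ and $Q_k(-x)=(-1)^kQ_k(x)$, such that the following holds. For $0<s<q-2$, put
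\[
\nu_{a,s}(dx)=\Bigl(1+\sum_{1\le k\le s}a^{k/2}Q_k(x)\Bigr)\gamma(dx).
\]
Then
\begin{equation}\label{eq:maincvx}
\cvx(\mu_a,\nu_{a,s})=o(a^{s/2})\qquad(a\downarrow0).
\end{equation}
If Assumption~\ref{ass:R} also holds, then
\begin{equation}\label{eq:maintv}
\TV(\mu_a,\nu_{a,s})=o(a^{s/2}).
\end{equation}
\end{theorem}

The refresh and log-Weibull examples of \cite{LW} satisfy these assumptions for every $q$. Their stationary laws therefore have TV expansions of every order, but no moment of any order. The convex-set statement also covers their versions with Rademacher errors.

The polynomials are explicit. For an $\F_0$-measurable variable $W$ with time shifts $W_j$, put $\Gamma W=\sum_{j\ge1}\E(W_j-\E W\mid\F_0)$. Define random differential operators with polynomial coefficients by
\begin{gather}
T_jf(x)=\sum_{i+2l=j}\frac1{i!\,l!}\nabla^{i+l}f(x)\bigl[\xi_0^{\otimes i},(-H_0x)^{\otimes l}\bigr],\nonumber\\
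\Psi_0=\mathrm{Id},\qquad S_k=\sum_{j=1}^kT_j\Psi_{k-j},\qquad \Psi_k=\Gamma S_k,\qquad \cL_k=\E S_{k+2}.\label{eq:ops}
\end{gather}
Here $\Gamma$ and $\E$ act on coefficients. With adjoints taken in $L^2(\gamma)$, the $Q_k$ are the unique polynomial solutions of
\begin{equation}\label{eq:Q}
Q_0=1,\qquad\sum_{j=0}^k\cL_j^*Q_{k-j}=0,\qquad\int Q_k\,d\gamma=0\quad(k\ge1).
\end{equation}
Expanding \eqref{eq:ops} and using $\E\xi_0=0$ gives
\begin{align}
\cL_0f&=\tfrac12\tr(\Omega\nabla^2f)-Hx\cdot\nabla f,\label{eq:L0}\\
\cL_1f&=\tfrac16\sum_{i,j\in\Z}\E\nabla^3f[\xi_0,\xi_i,\xi_j]-\sum_{j\in\Z}\E\nabla^2f[\xi_0,H_jx]-\sum_{j\ge1}\E(H_j\xi_0)\cdot\nabla f.\nonumber
\end{align}
For $p=1$, put $b_1=\sum_{j\ge1}\E H_j\xi_0$, $b_2=\sum_{j\in\Z}\E H_j\xi_0$ and $b_3=\sum_{i,j\in\Z}\E\xi_0\xi_i\xi_j$. Testing \eqref{eq:Q} against $x$ and $x^3$ yields
\[
Q_1(x)=-\frac{b_1}{HV}\,x+\frac{b_3-6b_2V}{18HV^3}\,(x^3-3Vx).
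\]

Independent observations already show that no $s>q-2$ can be allowed.

\begin{proposition}[The moment threshold is optimal]\label{prop:pareto}
Let the $X_i$ be iid with $\Prob(X_0>x)=x^{-\kappa}$ for $x\ge1$, where $\kappa>2$, and take Gaussian errors. Assumptions~\ref{ass:D}--\ref{ass:R} hold for every $2<q<\kappa$. For every $s$ and every choice of polynomials in $\nu_{a,s}$, there is $c>0$ such that, for small $a$,
\[
\cvx(\mu_a,\nu_{a,s})\ge c\,a^{(\kappa-2)/2}\log^{-\kappa/2}(1/a).
\]
If $\kappa<4$, then $\TV(\mu_a,\gamma)$ has exact order $a^{(\kappa-2)/2}$.
\end{proposition}

\subsection{Central confidence regions and initialization}
\begin{corollary}[Rates and coverage]\label{cor:rates}
Let Assumptions~\ref{ass:D} and~\ref{ass:Q} hold.
\begin{itemize}
\item[(i)] If $q>3$, then $\cvx(\mu_a,\gamma)=O(\sqrt a)$, and this order is exact unless $Q_1=0$. Under Assumption~\ref{ass:R}, $\TV(\mu_a,\gamma)/\sqrt a\to\frac12\int|Q_1|\,d\gamma$.
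\item[(ii)] If $q>4$, then $\mu_a(A)=\gamma(A)+a\int_AQ_2\,d\gamma+o(a)$, uniformly over convex sets with $A=-A$.
\item[(iii)] If $q>4$, Assumption~\ref{ass:R} holds, and the processes $(X_i,Z_i)$ and $(X_i,-Z_i)$ have the same law, then $\TV(\mu_a,\gamma)/a\to\frac12\int|Q_2|\,d\gamma$.
\end{itemize}
\end{corollary}
These are the cases $s=1,2$ of Theorem~\ref{thm:main}. Part (ii) uses that $Q_1$ is odd. In part (iii), $\mu_a$ is symmetric, which forces $Q_1=0$. In particular, ellipsoids calibrated with the population matrix $V$ have coverage error $O(a)$ even for skewed dependent scores.

\begin{corollary}[Finite histories]\label{cor:start}
Fix $\beta_0$ and let $k=k(a)$ satisfy $ak/\log(1/a)\to\infty$. Theorem~\ref{thm:main} remains true with $\mu_a$ replaced by the law of $(\beta_k-\beta^*)/\sqrt a$.
\end{corollary}

\section{Sharp conditions for first-order Gaussian approximation}
With Gaussian errors, the first-order expansion needs no decay of functional dependence. It is enough to control the conditioning of the sample Gram matrix. For $0<\lambda\le\Lambda$, put
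\[
\pi(n)=1-\Prob\Bigl(\lambda I\preceq\frac1n\sum_{i=1}^nH_i\preceq\Lambda I\Bigr).
\]

\begin{theorem}[The fourth moment is necessary and sufficient]\label{thm:iff}
Let Assumption~\ref{ass:D} hold and take Gaussian errors.
\begin{itemize}
\item[(i)] For any $\lambda,\Lambda$ there is $C=C(p,\lambda,\Lambda)$ such that, for small $a$,
\[
\TV(\mu_a,\gamma)\le C\bigl\{a^{-1}\E\log(1+a^2|X_0|^4)+\pi(\lceil1/a\rceil)\bigr\}.
\]
\item[(ii)] If $\E|X_0|^4<\infty$ and $\pi(n)=O(1/n)$ for some $\lambda,\Lambda$, then
\[
\TV(\mu_a,\gamma[aJ])=o(a),\qquad
\frac{\TV(\mu_a,\gamma)}a\to\frac14\E|G\trans JG-\tr J|,\quad G\sim N_p(0,I).
\]
\item[(iii)] If $\E|X_0|^4=\infty$, then $\TV(\mu_a,\gamma)/a\to\infty$.
\end{itemize}
\end{theorem}

Part (ii) is the conclusion of \cite[Theorem 5.2]{LW}, which assumes $H_0\in L^r$ and $\sum_k\delta_{H,r}(k)<\infty$ for some $r>2$. Already at $r=2$ those conditions give $\E\norm{\sum_{i\le n}(H_i-H)}^2=O(n)$, and Chebyshev's inequality then gives $\pi(n)=O(1/n)$.

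Long memory is covered as well. For a centered scalar Gaussian linear process with covariances $O(k^{-\beta})$, for any $\beta>0$, the variance of $n^{-1}\sum_{i\le n}X_i^2$ decays like a power of $n$. Equivalence of moments on the second Gaussian chaos then gives $\pi(n)=O(n^{-\infty})$.

\begin{proposition}[The excitation rate is optimal]\label{prop:silent}
For every sequence $\ell_n\to\infty$ there is a scalar causal design satisfying Assumption~\ref{ass:D}, with $\E X_0^4<\infty$ and $\pi(n)=O(\ell_n/n)$, for which Gaussian errors give
\[
\limsup_{a\downarrow0}\TV(\mu_a,\gamma)/a=\infty.
\]
\end{proposition}

\section{Proof mechanism: correctors and frequency contraction}\label{sec:mechanism}
\paragraph{A stationary equation for localized tests.}
For compactly supported $f$, the identity $\E f(U_0)=\E f(U_{-1})$ needs no moment of the iterate. Taylor expansion and the correctors $\Psi_k$ turn it into an approximate Fokker--Planck equation. Each factor $X_i$ or $\xi_i$ carries one factor $\sqrt a$, so $q$ moments give accuracy $a^{q/2-1}$ (Appendix~\ref{app:smooth}).

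\paragraph{The infinite stationary past.}
Over a window slightly longer than $1/a$, we replace the data by bounded functions of finitely many innovations. The state at the start of the window has no moments. However, its logarithm has integrable upward increments and a downward drift, which is enough to show that the window forgets it (Appendix~\ref{app:couple}).

\paragraph{Contraction removes the Cram\'er condition.}
At frequency $t$, the state $j$ steps in the past is seen through $P_j\trans t$. This vector shrinks gradually. Every polynomially large frequency therefore passes through a fixed moderate range, far below the scale $a^{-1/2}$ of lattice effects. In that range, $\Omega\succ0$ alone makes the characteristic function negligible (Appendix~\ref{app:fourier}).

\section{Discussion}
The accuracy of a stationary expansion is governed by the moments of the observations, whether or not the iterate has any. Dependent scores change the coefficients, and in general add odd powers of $\sqrt a$.

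Three limitations remain. Theorem~\ref{thm:main} assumes faster-than-polynomial decay of dependence, which is more than the qualitative limit in \cite{LW} requires. It does not reach the endpoint $s=q-2$; Theorem~\ref{thm:iff} does so at $q=4$ for Gaussian errors. Finally, we make no TV claim for discrete errors, where $\mu_a$ can be a rescaled Bernoulli convolution.

\appendix

\section{Block contraction and stationary drift}
Throughout the appendices, $a$ is sufficiently small and the constants $C,c>0$ do not depend on $a$. The following two facts are standard; we include their short proofs.

\begin{lemma}[Persistent excitation]\label{lem:pe}
If $0\preceq B_i\preceq I$, $\sum_{i\le n}B_i\succeq c_1I$ and $\sum_{i\le n}\norm{B_i}\le c_2$, then
\[
\norm{(I-B_n)\cdots(I-B_1)}^2\le1-c_1/(1+c_2)^2.
\]
\end{lemma}
\begin{proof}
Let $v_i=(I-B_i)v_{i-1}$ and $D^2=\sum_i|B_i^{1/2}v_{i-1}|^2$. Since $2B_i-B_i^2\succeq B_i$, we have $|v_0|^2-|v_n|^2\ge D^2$. Cauchy--Schwarz gives $|v_i-v_0|\le\sqrt{c_2}\,D$. Hence
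$\sqrt{c_1}|v_0|\le(\sum_i|B_i^{1/2}v_0|^2)^{1/2}\le(1+c_2)D$.
\end{proof}

\begin{lemma}[Drift without integrability]\label{lem:drift}
Let $W,W'$ be real random variables with the same law. If $W'-W\le A-B$ with $A,B\ge0$ and $\E A<\infty$, then $\E B\le\E A$.
\end{lemma}
\begin{proof}
Let $g_l$ clip its argument to $[-l,l]$. The variable $A-g_l(W')+g_l(W)$ is nonnegative and has mean $\E A$. Its limit as $l\to\infty$ is at least $B$. Apply Fatou's lemma.
\end{proof}

\section{Correctors and smooth test functions}\label{app:smooth}
Appendices~\ref{app:smooth}--\ref{app:finish} use Assumptions~\ref{ass:D} and~\ref{ass:Q}. Fix $0<s<q-2$ and write $\nu=\nu_{a,s}$. Replace $q$ by a strictly smaller noninteger, still larger than $s+2$, such that
\[
K:=\lfloor q\rfloor=\lfloor s\rfloor+2.
\]
Interpolation between $L^1$ and the original moment bound gives $\delta_{X,q}(k)+\delta_{\xi,q}(k)=O(k^{-\infty})$.

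Let $\cE_mW=\E(W\mid\varepsilon_{-m+1},\ldots,\varepsilon_0)$, with $\cE_0W=\E W$. For $r\ge1$, let $\cA_r$ be the space of $\F_0$-measurable $W\in L^r$ with $\norm{W-\cE_mW}_r=O(m^{-\infty})$.

\begin{lemma}[Correctors]\label{lem:corr}
The entries of $X_0$ and $\xi_0$ lie in $\cA_q$. If $1/r=1/r_1+1/r_2\le1$, then $\cA_{r_1}\cA_{r_2}\subset\cA_r$. Also $\Gamma\cA_r\subset\cA_r$. For $W\in\cA_1$ and bounded measurable $f$,
\begin{equation}\label{eq:gordin}
\E[Wf(U_{-1})]=\E W\,\E f(U_0)+\E\bigl[(\Gamma W)\{f(U_0)-f(U_{-1})\}\bigr].
\end{equation}
\end{lemma}
\begin{proof}
Conditional Jensen gives $\norm{\cE_{k+1}W-\cE_kW}_r\le\delta_{W,r}(k)$. Summing over $k\ge m$ proves the first claim. For products, use H\"older's inequality and
\[
\norm{WW'-\cE_m(WW')}_r\le2\norm{WW'-\cE_mW\,\cE_mW'}_r.
\]
By independence of the innovations, $\cE_m\E(W_j\mid\F_0)$ is the conditional expectation of $\E(W_j\mid\varepsilon_{-m+1},\ldots,\varepsilon_j)$ given $\F_0$. Therefore
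\[
\norm{\E(W_j\mid\F_0)-\cE_m\E(W_j\mid\F_0)}_r\le\norm{W-\cE_{m+j}W}_r.
\]
Sum over $j\ge1$. The case $m=0$ shows that $\Gamma W$ converges, and general $m$ shows that $\Gamma W\in\cA_r$.

Finally, $\E(W-\E W+\Gamma W\mid\F_{-1})=(\Gamma W)_{-1}$. Multiply by the $\F_{-1}$-measurable variable $f(U_{-1})$ and take expectations. Joint stationarity gives $\E[(\Gamma W)_{-1}f(U_{-1})]=\E[(\Gamma W)f(U_0)]$, which proves \eqref{eq:gordin}.
\end{proof}

By induction, for $1\le k\le K$ both $S_k$ and $\Psi_k$ are finite sums of terms $Wx^\iota\partial^\beta$ with
\[
W\in\cA_{q/k},\qquad|\beta|\ge1,\qquad|\iota|+|\beta|\le k,\qquad|\iota|+|\beta|\equiv k\pmod 2.
\]
We have $\E S_1=0$. Also $\E S_2=\E T_2+\sum_{j\ge1}\E\nabla^2[\xi_0,\xi_j]$, which is \eqref{eq:L0}.

Gaussian integration by parts shows that $\cL_j^*$ maps polynomials to polynomials of $\gamma$-mean zero. It raises degree by at most $j+2$ and changes parity by $(-1)^j$. Moreover,
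\[
\cL_0^*=\tfrac12\tr(\Omega\nabla^2)-VHV^{-1}x\cdot\nabla.
\]
This operator does not raise degree. On leading terms of degree $l\ge1$, its eigenvalues are minus sums of $l$ eigenvalues of $H$. It is therefore a bijection of the mean-zero polynomials of any bounded degree. Thus \eqref{eq:Q} has a unique solution, with the degree and parity stated in Theorem~\ref{thm:main}.

Put $[f]_d=\max_{j\le d}\sup_x(1+|x|)^d\norm{\nabla^jf(x)}$ and $\cL^a=\sum_{k=0}^{K-2}a^{k/2}\cL_k$.

\begin{lemma}[Approximate stationary equation]\label{lem:fp}
There are $C,d$ such that $|\E\cL^af(U_0)|\le Ca^{q/2-1}[f]_d$ for all $f\in C_c^\infty$.
\end{lemma}
\begin{proof}
Put $y=\sqrt a(|\xi_0|+|X_0|)$ and $v=\sqrt a\,\xi_0-aH_0x$. For an integer $l\ge0$ and $r\in[l,l+1]$, we claim that
\begin{equation}\label{eq:taylor}
\sup_x\Bigl|f(x+v)-f(x)-\sum_{j=1}^la^{j/2}T_jf(x)\Bigr|\le C[f]_{l+1}\,y^r.
\end{equation}
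If $y>1/2$, each term on the left is at most $C[f]_{l+1}y^l$. If $y\le1/2$, then $|v|\le y(1+|x|)$, and $1+|x+tv|\ge(1+|x|)/2$ for $0\le t\le1$. The remainder after the Taylor polynomial of degree $l$ is then at most $C[f]_{l+1}y^{l+1}$. The same bound holds for each term of that polynomial with a power of $\sqrt a$ above $l$. This proves \eqref{eq:taylor}.

For $0\le k\le K$, let $\Delta_k=\E[(\Psi_kf)(U_0)-(\Psi_kf)(U_{-1})]$. Stationarity gives $\Delta_0=0$. Apply \eqref{eq:taylor} at $x=U_{-1}$ to each function $x^\iota\partial^\beta f$ occurring in $\Psi_kf$, with $l=K-k$ and $r=q-k$. The coefficients of $\Psi_k$ are in $L^{q/k}$, and are constant for $k=0$. H\"older's inequality therefore gives
\[
\Delta_k=\sum_{j=1}^{K-k}a^{j/2}\E[(T_j\Psi_kf)(U_{-1})]+O(a^{(q-k)/2}[f]_d).
\]
Multiply by $a^{k/2}$, sum over $k$, and use \eqref{eq:ops}:
\[
\sum_{k=1}^Ka^{k/2}\Delta_k=\sum_{k=1}^Ka^{k/2}\E[(S_kf)(U_{-1})]+O(a^{q/2}[f]_d).
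\]
By \eqref{eq:gordin}, $\E[(S_kf)(U_{-1})]=\E[((\E S_k)f)(U_0)]+\Delta_k$. The $\Delta_k$ cancel. Divide by $a$.
\end{proof}

\begin{lemma}[Smooth tests]\label{lem:smooth}
There are $C,d$ such that, for every $\varrho\ge1$ and every smooth $g$ that is bounded with all its derivatives,
\[
|\E g(U_0)-\nu(g)|\le C\varrho^d\norm g_{C^d}\bigl\{a^{q/2-1}+\Prob(|U_0|>\varrho)\bigr\}.
\]
\end{lemma}
\begin{proof}
Let $\mathsf P_t$ be the Ornstein--Uhlenbeck semigroup of $\cL_0$, and put $\mathcal Sg=\int_0^\infty(\mathsf P_tg-\gamma(g))\,dt$. In Mehler's formula each derivative produces a factor $e^{-tH}$. Consequently, if the derivatives of $g$ up to a given positive order are bounded by $(1+|x|)^l$, those of $\mathcal Sg$ are bounded by $C(1+|x|)^{l+1}$. Also $\cL_0\mathcal Sg=\gamma(g)-g$. Define
\[
f_0=\mathcal Sg,\qquad f_k=\mathcal S\sum_{j=1}^k\cL_jf_{k-j},\qquad f=\sum_{k=0}^{K-2}a^{k/2}f_k.
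\]
For $1\le k\le K-2$, the coefficient of $a^{k/2}$ in $\cL^af$ is constant. Hence, for a constant $c_a$ and a fixed $d_1$,
\begin{equation}\label{eq:poisson}
\cL^af(x)=c_a-g(x)+O\bigl(a^{(K-1)/2}\norm g_{C^{d_1}}(1+|x|)^{d_1}\bigr).
\end{equation}
By \eqref{eq:Q}, $\nu(\cL^af)=O(a^{(K-1)/2}\norm g_{C^{d_1}})$. Integrating \eqref{eq:poisson} against $\nu$ shows that it remains true with $c_a=\nu(g)$.

Take $\chi\in C_c^\infty$ equal to one on $\{|x|\le2\}$, and put $\tilde f(x)=f(x)\chi(x/\varrho)$. On $\{|x|\le\varrho\}$ we have $\cL^a\tilde f=\cL^af$. For a large fixed $d$, both $\sup|\cL^a\tilde f|$ and the seminorm of $\tilde f$ in Lemma~\ref{lem:fp} are at most $C\varrho^d\norm g_{C^d}$. Apply that lemma to $\tilde f$, split according to $|U_0|\le\varrho$, and use $K-1>q-2$.
\end{proof}

\section{Finite memory and the remote past}\label{app:couple}
Fix $0<\delta<1/100$ with $(q-1)(1/2-6\delta)>1/2$. Set
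\[
m=\lceil a^{-\delta}\rceil,\quad n=\lceil1/a\rceil,\quad N=mn,\quad b=a^{-1/2}m^{-6},\quad\eta_a=a^{q/2-1}m^{6q+1}.
\]
Constants may now depend on $\delta$, but the displayed exponents of $m$ do not. Let $\bar\xi_i$ and $\bar H_i$ be the time shifts of
\[
\bar\xi_0=(\cE_m\xi_0)\ind\{|\cE_m\xi_0|\le b\},\qquad
\bar H_0=(\cE_mH_0)\ind\{\norm{\cE_mH_0}\le b^2\}.
\]
They are functions of $\varepsilon_{i-m+1},\ldots,\varepsilon_i$. Since $b^{1-q}\le\sqrt a$,
\begin{equation}\label{eq:bar}
\sqrt a|\bar\xi_i|\le m^{-6},\quad0\preceq a\bar H_i\preceq m^{-12}I,\quad
\norm{\bar\xi_0-\xi_0}_1=O(\sqrt a),\quad\norm{\bar H_0-H_0}_1\to0.
\end{equation}
Define $\bar U_{-N}=0$ and $\bar U_i=(I-a\bar H_i)\bar U_{i-1}+\sqrt a\,\bar\xi_i$ for $-N<i\le0$. Always $|\bar U_i|\le N$.

\begin{lemma}[The truncated recursion]\label{lem:good}
There are a constant $\theta\in(0,1)$ and an event $\mathsf G$ with $\Prob(\mathsf G^c)=O(a^\infty)$ on which the following hold. For all integer intervals $\mathcal I\subset(-N,0]$,
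\begin{equation}\label{eq:good}
\sqrt a\Bigl|\sum_{\mathcal I}\bar\xi_i\Bigr|\le m^2,\qquad
a\sum_{\mathcal I}\norm{\bar H_i}\le C(a|\mathcal I|+m^{-10}).
\end{equation}
If $|\mathcal I|=n$, then $a\sum_{\mathcal I}\bar H_i\succeq H/2$, and the update product over $\mathcal I$ has norm at most $\theta$. Finally, $\max_i|\bar U_i|\le Cm^3$.
\end{lemma}
\begin{proof}
Let $W_i$ be the shifts of a function of $m$ consecutive innovations, with $|W_i|\le B$ and variance $v$. Each residue class modulo $m$ is iid. Bernstein's inequality in each class shows that, with probability at least $1-2me^{-m}$,
\[
\Bigl|\sum_{\mathcal I}(W_i-\E W_i)\Bigr|\le Cm\bigl(\sqrt{|\mathcal I|v}+mB\bigr).
\]
There are at most $N^2$ intervals. For entries of $\sqrt a\,\bar\xi_i$, we have $B=m^{-6}$, $v\le Ca$, and mean $O(a)$ by \eqref{eq:bar}. Their sums are thus $O(m^{3/2})$. For entries of $a\bar H_i$, we have $B=m^{-12}$ and $v\le Cam^{-12}$. Their deviations are at most $C(\sqrt{a|\mathcal I|m^{-10}}+m^{-10})$. With $\norm{\bar H_i}\le\tr\bar H_i$, this proves \eqref{eq:good} and the lower Gram bound. Lemma~\ref{lem:pe} gives $\theta$.

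All update products have norm at most one. Abel summation therefore gives
$|\bar U_i|\le m^2(1+a\sum_{-N<j\le0}\norm{\bar H_j})\le Cm^3$.
\end{proof}

\begin{lemma}[Coupling]\label{lem:couple}
After increasing $\theta<1$, for every fixed $M\ge1$,
\[
\Prob(|U_0-\bar U_0|>a^M)+\Prob(|U_0|>m^4)+\Prob(E^c)\le C\eta_a,
\]
where $E=\{\max_{0\le j<n}ah_{-j}\le1,\ \norm{P_n}\le\theta\}$.
\end{lemma}
\begin{proof}
Let $\mathsf G'$ be the part of $\mathsf G$ on which $|\xi_i-\bar\xi_i|+\norm{H_i-\bar H_i}\le a^{M+4}$ for all $-N<i\le0$. A given truncation is active with probability at most $Cb^{-q}$, and the $L^1$ error of $\cE_m$ is $O(a^\infty)$. Hence
\[
\Prob(\mathsf G'^c)\le CNb^{-q}+O(a^\infty)\le C\eta_a.
\]
On $\mathsf G'$, we have $ah_i\le1$, and Lemma~\ref{lem:pe} applies to each true block of length $n$. Thus $\mathsf G'\subset E$ for a suitable $\theta$. Subtracting the two recursions gives
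\[
U_i-\bar U_i=(I-aH_i)(U_{i-1}-\bar U_{i-1})-a(H_i-\bar H_i)\bar U_{i-1}+\sqrt a(\xi_i-\bar\xi_i).
\]
Therefore, on $\mathsf G'$,
\begin{equation}\label{eq:diff}
|U_0-\bar U_0|\le\theta^m|U_{-N}|+N(N+1)a^{M+4}\le\theta^m|U_{-N}|+a^M/2.
\end{equation}

It remains to control $U_{-N}$. Put $R=\theta^{-m/2}$ and $w(x)=\log\max(R,|x|)$. Since $\norm{I-aH_i}\le\max(1,ah_i)$, every path satisfies
\[
w(U_0)-w(U_{-N})\le A:=\sum_{-N<i\le0}\bigl\{\log_+(ah_i)+\sqrt a|\xi_i|/R\bigr\}.
\]
Here $\E A\le CNa^{q/2}+O(a^\infty)\le C\eta_a$. On $\mathsf G'\cap\{|U_{-N}|>eR\}$, equation \eqref{eq:diff} and $|\bar U_0|\le Cm^3$ give $|U_0|\le|U_{-N}|/e$. So $w(U_0)-w(U_{-N})\le-1$ there. Lemma~\ref{lem:drift}, with $B$ the indicator of this event, yields $\Prob(|U_{-N}|>eR)\le C\eta_a$. Since $e\theta^mR=O(a^\infty)$, the remaining claims follow from \eqref{eq:diff}.
\end{proof}

\section{High frequencies without a Cram\'er condition}\label{app:fourier}
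\begin{lemma}[One resampled innovation]\label{lem:flip}
Let $\bar\Xi=\sum_{k=0}^{m-1}(\bar\xi_k-\bar\xi_k^{\{0\}})$. There is $c>0$ such that $\E\cos(v\cdot\bar\Xi)\le1-c|v|^2$ for $|v|\le c$ and all small $a$.
\end{lemma}
\begin{proof}
The series $\Xi=\sum_{k\ge0}(\xi_k-\xi_k^{\{0\}})$ converges in $L^2$. Its conditional mean given $\F_0$ is $\sum_{k\ge0}\{\E(\xi_k\mid\F_0)-\E(\xi_k\mid\F_{-1})\}$. This is the approximating martingale difference of the score, whose covariance is $\Omega$ \cite[Lemma B.1]{LW}. Thus $\E\Xi\Xi\trans\succeq\Omega$.

Choose a continuous, compactly supported $\chi$ with $0\le\chi\le1$ and $\E[\Xi\Xi\trans\chi(\Xi)]\succeq\Omega/2$. By \eqref{eq:bar}, $\norm{\bar\Xi-\Xi}_1\le Cm\sqrt a+o(1)\to0$. So $\E[\bar\Xi\bar\Xi\trans\chi(\bar\Xi)]\succeq\Omega/4$ for small $a$. Now use $1-\cos x\ge x^2/3$ for $|x|\le1$.
\end{proof}

\begin{lemma}[Fourier decay]\label{lem:fourier}
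For every fixed $M$,
\[
\sup_{m^6\le|t|\le a^{-M}}|\E e^{\ii t\cdot\bar U_0}|=O(a^\infty).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: stop the frequency.}
Put $t_0=t$ and $t_{j+1}=(I-a\bar H_{-j})t_j$. Let $\tau$ be the first $j$ with $|t_j|\le2m^6$. Since $|t_{j+1}|\ge|t_j|/2$, we have $m^6\le|t_\tau|\le2m^6$. On $\mathsf G$, block contraction gives $\tau\le N/2$. For $j\le N/2$,
\[
t\cdot\bar U_0=\Theta_j+t_j\cdot\bar U_{-j},\qquad\Theta_j=\sqrt a\sum_{0\le i<j}t_i\cdot\bar\xi_{-i}.
\]
The variables $\Theta_j$ and $t_j$, and the event $\{\tau=j\}$, depend only on the $\varepsilon_i$ with $i>-j-m$.

\emph{Step 2: expand the multiplicative part.}
Fix $j\le N/2$. Put $L=\lceil m^{-10}/a\rceil$ and $\mathcal I=(-j-L,-j]\subset(-N,0]$. For $-j-L\le i\le-j$, set
\[
u_i=\bar U_{-j-L}+\sqrt a\sum_{l\in\mathcal I,\,l\le i}\bar\xi_l,
\quad\text{so that}\quad
\bar U_i=u_i-a\sum_{l\in\mathcal I,\,l\le i}\bar H_l\bar U_{l-1}.
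\]
Let $D=\bar U_{-j}-u_{-j}$. Fix an integer $d\ge1$ and put
\[
D_d=\sum_{r=1}^d(-a)^r\sum_{i_1>\cdots>i_r\text{ in }\mathcal I}\bar H_{i_1}\cdots\bar H_{i_r}u_{i_r-1},\qquad
W_j=\sum_{r=0}^{d-1}\frac{(\ii\,t_j\cdot D_d)^r}{r!}.
\]
Iterating the equation for $\bar U_i$ shows that $D-D_d$ is the analogous sum with $r=d+1$ and $\bar U$ in place of $u$. On $\mathsf G$, we have $a\sum_{\mathcal I}\norm{\bar H_i}\le Cm^{-10}$ and $|\bar U_i|\le Cm^3$. Hence, on $\mathsf G\cap\{\tau=j\}$,
\[
|t_j||D|\le Cm^{-1},\qquad|t_j||D-D_d|\le Cm^{-1-10d},\qquad|e^{\ii t_j\cdot D}-W_j|\le Cm^{-d}.
\]

Multiply out $W_j$. It becomes a sum of at most $a^{-C}$ terms, each bounded by $a^{-C}$ on $\{\tau=j\}$, where $C$ depends on $d$. Each term is a function of $t_j$, $\bar U_{-j-L}$, and the truncated data at no more than $d(d+1)$ times in $\mathcal I$. Since $\Prob(\mathsf G^c)=O(a^\infty)$,
\begin{equation}\label{eq:stop}
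\E e^{\ii t\cdot\bar U_0}=\sum_{j\le N/2}\E\bigl[\ind\{\tau=j\}W_j\,e^{\ii\Theta_j+\ii t_j\cdot u_{-j}}\bigr]+O(m^{-d}).
\end{equation}

\emph{Step 3: integrate untouched innovations.}
Fix $j$ and one term of $W_j$. Choose at least $L/(3m)$ times $i_k$ whose neighborhoods $[i_k-m+1,i_k+m-1]$ are disjoint and contained in $(-j-L,-j-m]$. Discard those neighborhoods that contain a data time used by the term. At least $L/(4m)$ remain.

The innovation $\varepsilon_{i_k}$ affects only the truncated data at times $i_k,\ldots,i_k+m-1$. Condition on all innovations except the retained $\varepsilon_{i_k}$. This fixes the term, $\Theta_j$, $t_j$, $\{\tau=j\}$ and $\bar U_{-j-L}$. The conditional expectation factorizes, and its modulus is at most
\[
a^{-C}\ind\{\tau=j\}\prod_k\omega_k(\sqrt a\,t_j),\qquad
\omega_k(v)=\Bigl|\E_{\varepsilon_{i_k}}\exp\Bigl(\ii v\cdot\sum_{i=i_k}^{i_k+m-1}\bar\xi_i\Bigr)\Bigr|.
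\]
The random function $\omega_k$ depends only on innovations in the $k$th neighborhood. These functions are therefore independent of each other and of $(t_j,\ind\{\tau=j\})$. For fixed $v$, $\E\omega_k(v)^2=\E\cos(v\cdot\bar\Xi)$. Since $\sqrt a\,m^6\to0$, Lemma~\ref{lem:flip} bounds the contribution of the term by
\[
a^{-C}(1-cam^{12})^{L/(8m)}\le a^{-C}e^{-cm/8}.
\]
There are only polynomially many terms and values of $j$. So \eqref{eq:stop} is $O(m^{-d})$, uniformly in $t$. As $d$ is arbitrary, the lemma follows.
\end{proof}

\section{Convex sets, total variation and finite histories}\label{app:finish}
Write $\norm\cdot_{\rm v}$ for the variation norm of a signed measure.

\begin{proposition}[Polynomially small smoothing]\label{prop:jitter}
Fix any $M\ge q$ and let $\varphi=N_p(0,a^{2M}I)$. With $d$ from Lemma~\ref{lem:smooth},
\[
\norm{\mu_a*\varphi-\nu}_{\rm v}\le Cm^{10d}\eta_a.
\]
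\end{proposition}
\begin{proof}
Let $\bar\mu=\Law(\bar U_0)$. A shift by $v$ changes $\varphi$ by at most $C|v|a^{-M}$ in variation. Lemma~\ref{lem:couple}, at accuracy $a^{M+q}$, therefore gives
\begin{equation}\label{eq:s1}
\norm{(\mu_a-\bar\mu)*\varphi}_{\rm v}\le C\eta_a.
\end{equation}

Choose a real even Schwartz function $\psi$ whose Fourier transform is one on the unit ball, and put $\psi_m(x)=m^{6p}\psi(m^6x)$. Let $f$ be the density of $\bar\mu*\varphi-\bar\mu*\varphi*\psi_m$. Its Fourier transform vanishes for $|t|\le m^6$. Lemma~\ref{lem:fourier} controls it up to $|t|=a^{-M-1}$, and the Gaussian factor controls larger frequencies. By Plancherel, $\norm f_{L^2}=O(a^\infty)$.

Cauchy--Schwarz now gives $\int_{|x|\le2N}|f|=O(a^\infty)$. The integral over $|x|>2N$ is also $O(a^\infty)$, because $\bar\mu$ is supported in $\{|x|\le N\}$ and both kernels decay rapidly. Together with \eqref{eq:s1}, this yields
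\begin{equation}\label{eq:s2}
\norm{\mu_a*\varphi-\mu_a*\varphi*\psi_m}_{\rm v}\le C\eta_a.
\end{equation}

If $|g|\le1$, then $\norm{g*\psi_m}_{C^d}\le Cm^{6d}$. Lemma~\ref{lem:smooth} with $\varrho=m^4$, and Lemma~\ref{lem:couple}, give
\begin{equation}\label{eq:s3}
\norm{(\mu_a-\nu)*\varphi*\psi_m}_{\rm v}\le\norm{(\mu_a-\nu)*\psi_m}_{\rm v}\le Cm^{10d}\eta_a.
\end{equation}
The density of $\nu$ is bounded in Schwartz space uniformly in $a$. The kernel $\psi$ has integral one, and all its higher moments vanish. Taylor's formula in $L^1$ gives $\norm{\nu*\varphi*\psi_m-\nu}_{\rm v}=O(a^M)$. Add this to \eqref{eq:s2} and \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The integer $d$ does not depend on $\delta$. Choose $\delta$ so small that $m^{10d}\eta_a=o(a^{s/2})$.

Let $A$ be convex and put $r=a^{M-1}$. Let $A^+$ be its $r$-neighborhood, and let $A^-$ be the set of centers of open $r$-balls contained in $A$. Then
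\[
(\mu_a*\varphi)(A^-)-O(a^\infty)\le\mu_a(A)\le(\mu_a*\varphi)(A^+)+O(a^\infty).
\]
The measure $|\nu|$ is dominated by a constant multiple of a fixed spherical Gaussian law. Such a law gives mass at most $Cr$ to $A^+\setminus A^-$, uniformly over convex $A$ \cite[Section 3]{BR}. Proposition~\ref{prop:jitter} now proves \eqref{eq:maincvx}.

Suppose Assumption~\ref{ass:R} holds. Put $w_j=\sqrt aP_jX_{-j}$ and $\Sigma=\sum_{j<n}w_jw_j\trans$. On the $\mathcal G_X$-measurable event $E$ of Lemma~\ref{lem:couple}, we have $|w_j|\le1$, and \eqref{eq:tele} gives $\Sigma\succeq(1-\theta^2)I/2$. Given $v\in\mathbb R^p$, add $\ind_Ew_j\trans\Sigma^{-1}v$ to $Z_{-j}$ for each $0\le j<n$. By (F1), this adds exactly $\ind_Ev$ to $U_0$.

Each of the $n$ shifts is design-measurable and has size at most $C|v|$. Measurable maps do not increase TV. Stationarity, Assumption~\ref{ass:R} and the triangle inequality therefore give
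\[
\TV(\Law(U_0+v),\mu_a)\le\Prob(E^c)+Cn|v|^\alpha.
\]
Averaging over $v\sim\varphi$ yields $\TV(\mu_a*\varphi,\mu_a)\le C\eta_a+Ca^{M\alpha-1}$. Take $M$ large and apply Proposition~\ref{prop:jitter} to obtain \eqref{eq:maintv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:start}]
Let $\widehat U_i$ be the initialized normalized error and $\Pi=(I-aH_k)\cdots(I-aH_1)$. Then $\widehat U_k-U_k=\Pi(\widehat U_0-U_0)$. Among the $l=\lfloor k/n\rfloor$ full blocks of length $n$, let $B$ count those whose product has norm above $\theta$. We have
\[
\log\norm\Pi\le l\log\theta+B\log(1/\theta)+\sum_{i=1}^k\log_+(ah_i).
\]
By Lemma~\ref{lem:couple} and $\E\log_+(ah_0)\le Ca^{q/2}$, the last two terms have total mean at most $Cl\eta_a$. Markov's inequality gives $\norm\Pi\le\theta^{l/2}=O(a^\infty)$ outside probability $C\eta_a$.

Since $|\widehat U_0|=O(a^{-1/2})$ and $\Prob(|U_0|>m^4)\le C\eta_a$, we obtain $\Prob(|\widehat U_k-U_k|>a^M)\le C\eta_a$ for every $M$. As in \eqref{eq:s1}, Proposition~\ref{prop:jitter} transfers to $\Law(\widehat U_k)$. Both deductions in the preceding proof then apply, with the last $n$ errors shifted in the second.
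\end{proof}

\section{Sharp conditions for Gaussian errors}
For $R,R'\succeq0$, differentiating the Gaussian density along the segment from $R$ to $R'$ gives
\begin{equation}\label{eq:lip}
\TV(\gamma[R],\gamma[R'])\le C\min(1,\norm{R-R'}).
\end{equation}
Let $A=\{|x|^2\le\sigma^2/2\}$ and $G\sim N_p(0,I)$. Diagonalizing $R$ shows that
\[
\gamma(A)-\gamma[R](A)\ge\Prob\bigl(|G|^2\le1<|G|^2+\norm RG_1^2\bigr)\ge c\min(1,\norm R).
\]
By (F2), therefore,
\begin{equation}\label{eq:two}
c\,\E\min(1,\norm{\cR_a})\le\TV(\mu_a,\gamma)\le C\,\E\min(1,\norm{\cR_a}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Fix $T\ge1$ and $M\ge0$. Take $a$ with $aM\le1$, and in this proof put $n=\lceil T/a\rceil$. Let $R_0$ be the part of the series for $\cR_a$ with $h_{-j}>M$. Its stationary shifts satisfy
\[
R_i=(I-aH_i)R_{i-1}(I-aH_i)+a^2H_i^2\ind\{h_i>M\}.
\]
Put $r_i=\norm{R_i}$ and $w_i=a^2h_i^2\ind\{h_i>M\}$. Since $\norm{I-aH_i}^2\le1+w_i$, every path satisfies
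\[
1+r_i\le(1+w_i)(1+r_{i-1}).
\]

Let $F$ be the event that the Gram bounds in $\pi(n)$ hold and $\max_{1\le i\le n}ah_i\le1$. On $F$, every update factor has norm at most one, and Lemma~\ref{lem:pe} applies with $c_1=\lambda T$ and $c_2=p\Lambda(T+1)$. So there is $\vartheta_T>0$ such that $r_n\le(1-\vartheta_T)r_0+\sum_{i=1}^nw_i$ on $F$. Combining the two bounds gives
\[
\log(1+r_n)-\log(1+r_0)\le\sum_{i=1}^n\log(1+w_i)-\vartheta_T\frac{r_0}{1+r_0}\ind_F.
\]
Also $\Prob(F^c)\le\pi(n)+n\E\log(1+w_0)/\log2$. Lemma~\ref{lem:drift} yields
\begin{equation}\label{eq:key}
\E\frac{r_0}{1+r_0}\le\frac{C_T}a\,\E\log(1+w_0)+\pi(\lceil T/a\rceil).
\end{equation}
Here $C_T$ does not depend on $M$, and the coefficient of $\pi$ does not depend on $T$. Taking $M=0$ and $T=1$, and using \eqref{eq:two}, proves (i).

For (ii), note that $H_i^2\preceq MH_i$ when $h_i\le M$. The infinite-sum form of \eqref{eq:tele} then gives $\cR_a\preceq R_0+\frac{aM}2(I+\cR_a)$. Hence $\norm{\cR_a}\le aM+2r_0$, and
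\[
\min(1,\norm{\cR_a-aJ})\le a\min\bigl(\norm{\cR_a/a-J},\,M+\norm J\bigr)+\min(1,2r_0).
\]
The first term has expectation $o(a)$ by (F3) and bounded convergence. From (F2), \eqref{eq:lip} and \eqref{eq:key},
\[
\limsup_{a\downarrow0}\frac{\TV(\mu_a,\gamma[aJ])}a\le C_T\,\E[h_0^2\ind\{h_0>M\}]+\frac CT.
\]
Let $M\to\infty$ and then $T\to\infty$. This proves the first assertion. For the constant, as in \cite{LW}, the $L^1$ derivative at $a=0$ of the $N_p(0,I+aJ)$ density is $\frac12(x\trans Jx-\tr J)$ times the standard Gaussian density.

For (iii), put $l=\lfloor1/(4a\E h_0)\rfloor$. By the ergodic theorem, almost surely $a\sum_{j<l}h_{-j}\le1/2$ for small $a$. Then $|P_jv|\ge|v|/2$ for all $j\le l$ and all $v$. Consequently,
\[
\frac{\tr\cR_a}a\ge\frac a4\sum_{j<l}h_{-j}^2\longrightarrow\infty\quad\text{almost surely},
\]
because $\E h_0^2=\infty$. Fatou's lemma and \eqref{eq:two} finish the proof.
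\end{proof}

\section{Proofs for the examples}
\begin{proof}[Proof of Theorem~\ref{thm:refresh}]
Put $\tilde h_i=h_i\ind\{ah_i\le1\}$, $z_i=(1-a\tilde h_i)^2$ and $w_i=a^2\tilde h_i^2$. Let $\tilde R_i=z_i\tilde R_{i-1}+w_i$ be the stationary series solution. Since $z_i+w_i\le1$, we have $0\le\tilde R_i\le1$.

We first compare $\tilde R_0$ with $\cR_a$. Assumption~\ref{ass:Q} holds for every $q$, since resampling $\varepsilon_0$ has no effect after the next refresh. Theorem~\ref{thm:main} gives $\Prob(|U_0|>a^{-1/2})=O(a^\infty)$. By (F2), $\Prob(\cR_a>1/a)=O(a^\infty)$.

Let $l=\lceil a^{-2}\rceil$. Outside probability $O(a^\infty)$, three things hold: no truncation occurs in the last $l$ steps; the shift of $\cR_a$ to time $-l$ is at most $1/a$; and $\sum_{j<l}h_{-j}\ge(1-\rho)l/2$. The last is a Chernoff bound for the iid variables $(1-B_i)G_i^2\le h_i$. On this event, $|\cR_a-\tilde R_0|\le P_l^2/a\le e^{-(1-\rho)/a}/a$. By \eqref{eq:lip}, $\mu_a$ is within $O(a^\infty)$ in TV of the mixture $\E\gamma[\tilde R_0]$.

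Let $m_k=\E(\tilde R_0^k\mid X_0)$ and $\bar m_k=\E m_k$. The refresh rule gives $\E(\tilde R_{-1}^k\mid X_0)=\rho m_k+(1-\rho)\bar m_k$. Use this in the recursion and in $\tilde R_0^2=z_0^2\tilde R_{-1}^2+2w_0\tilde R_0-w_0^2$:
\[
m_1-\bar m_1=\frac{w_0-(1-z_0)\bar m_1}{1-\rho z_0},\qquad
m_2-\bar m_2=\frac{2w_0m_1-w_0^2-(1-z_0^2)\bar m_2}{1-\rho z_0^2}.
\]
Both left sides have mean zero. Put $\vartheta=\rho/(1-\rho)$. Then
\[
\frac{1-\rho}{1-\rho z_0}=1-2\vartheta a\tilde h_0+O(a^2h_0^2),
\]
and the first three moments of $\tilde h_0$ are $1,3,15$ up to $O(a^\infty)$. The first identity gives
\[
\bar m_1=a\,\frac{3-30\vartheta a+O(a^2)}{2-3a-12\vartheta a+O(a^2)}=\tfrac32a+J_2a^2+O(a^3),
\]
and then $m_1=\bar m_1+O(a^2(1+h_0^2))$. The second identity gives $\bar m_2(4a+O(a^2))=9a^3+O(a^4)$. Hence $\bar m_2-\bar m_1^2=O(a^3)$.

The density of $\gamma[r]$ is twice continuously differentiable in $r\in[0,1]$ as an element of $L^1$. Taylor expansion at $\bar m_1$ gives $\TV(\E\gamma[\tilde R_0],\gamma[\bar m_1])=O(a^3)$. With \eqref{eq:lip}, this proves the first assertion. The second follows because half the $L^1$ norm of the first derivative at $r=0$ is $\frac14\E|G_0^2-1|=\phi(1)$.
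\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pareto}]
The assumptions are immediate for iid observations with Gaussian errors. Let $l=\lfloor1/(4a\E h_0)\rfloor$ and $y\ge1$. The events
\[
\Bigl\{ah_{-j}>2y,\quad a\sum_{0\le i<j}h_{-i}\le\tfrac12\Bigr\},\qquad0\le j<l,
\]
are disjoint. By independence and Markov's inequality, each has probability at least $\frac12(a/(2y))^{\kappa/2}$. On the $j$th event, $P_j\ge1/2$ and so $\cR_a\ge y^2$. Thus
\begin{equation}\label{eq:jump}
\Prob(\cR_a\ge y^2)\ge c\,a^{\kappa/2-1}y^{-\kappa/2}.
\end{equation}
By (F2), $\mu_a((y,\infty))\ge c\,\Prob(\cR_a\ge y^2)$. At $y=\log(1/a)$, we have $|\nu_{a,s}|((y,\infty))=O(a^\infty)$. This proves the first claim.

Now let $\kappa<4$. Equations \eqref{eq:two} and \eqref{eq:jump}, with $y=1$, give the lower bound. For the upper bound, $\E\log(1+a^2h_0^2)\le Ca^{\kappa/2}$. With $\lambda=1$ and $\Lambda=\E h_0+1$, truncation and Chebyshev's inequality give
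\[
\pi(n)\le n\Prob(h_0>n)+n^{-1}\E[h_0^2\ind\{h_0\le n\}]\le Cn^{1-\kappa/2}.
\]
Apply Theorem~\ref{thm:iff}(i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:silent}]
The design will have rare spikes followed by long runs of zeros. We may assume $\ell_n\ge1$. For $k\ge1$, choose integers $n_k\ge8$ such that $\ell_n\ge32^k$ whenever $n\ge n_k$. Put
\[
L_k=32^kn_k,\qquad f_k=16^k/L_k^2,\qquad s_k=L_k/8^k.
\]
Let $B_{i,k}\sim\mathrm{Bernoulli}(f_k)$ be independent, and set $h_i'=1+\sum_ks_kB_{i,k}$. These variables are iid, with finite mean and variance at most $\sum_k4^{-k}$. Call time $i$ \emph{silent} if $B_{j,k}=1$ for some $j,k$ with $0<i-j\le L_k$. Define $X_i=0$ at silent times and $X_i=\sqrt{h_i'}$ otherwise. A time is silent with probability at most $\sum_kf_kL_k\le1/8$. The design is causal, $H>0$, and $\E X_0^4<\infty$.

The number of silent times in $[1,n]$ is at most $\sum_{j,k}B_{j,k}\,|(j,j+L_k]\cap[1,n]|$. This sum has mean at most $n/8$ and variance at most
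\[
n\sum_k16^k\min(1,n/L_k)\le n\sum_k2^{-k}\ell_n=n\ell_n,
\]
as one sees by treating $n<n_k$ and $n\ge n_k$ separately. Apply Chebyshev's inequality to this sum and to $\sum_{i\le n}h_i'$. It gives $\pi(n)=O(\ell_n/n)$ with $\lambda=1/2$ and $\Lambda=\E h_0'+1$.

Take $a=1/s_k$. For $-L_k\le j\le-1$, consider the event that $j$ is not silent and $B_{j,k}=1$. These events are disjoint, and each has probability at least $7f_k/8$. On such an event, all times in $(j,0]$ are silent, so $\cR_a\ge a^2h_j^2\ge1$. Therefore
\[
\Prob(\cR_a\ge1)\ge\tfrac78L_kf_k=\tfrac78\,2^ka.
\]
By \eqref{eq:two}, $\TV(\mu_a,\gamma)/a\to\infty$ along this sequence of steps.
\end{proof}

\end{document}
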